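# Exact Laplacian Calibration and a Loss Independent Near-Optimal Mechanism for Local Information Privacy on Compact Domains

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we study data release under ϵ-local information privacy (LIP) with a known prior. Seif, Tandon and Li gave a sufficient noise level for the bounded Laplacian mechanism on a finite alphabet. We give a necessary and sufficient condition for every prior on an interval whose support contains both endpoints. It strictly reduces their noise level on every alphabet with at least three symbols. We then construct, for every prior on a compact metric space, a single ϵ-LIP mechanism which competes with all others at all error thresholds. Its probability of an error above $16t$ ($10t$ on an interval) is at most $9/2$ times the probability of an error above $t$ under any ϵ-LIP mechanism. On an interval of length Δ spanned by the prior, its mean squared error is $O(\Delta^2e^{-\epsilon})$. Bounded Laplacian noise incurs $\Omega(\Delta^2/(1+\epsilon)^2)$, even if its scale depends on the input.**

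## I. Introduction

Differential privacy (DP) [2] and its local variant (LDP) [3] protect data without reference to its distribution. When a prior is available, one can instead limit how far an observation moves the adversary's belief away from that prior. This leads to information privacy [4] and to *local information privacy* (LIP) [5].

Seif, Tandon and Li [1] calibrated the bounded Laplacian mechanism [6] to LIP using $P_{\min}$, the smallest prior probability. Their condition is only sufficient. It ignores where the probability mass lies, and it gives no gain over LDP when ϵ is large or $P_{\min}\to0$. They also asked for *instance dependent* mechanisms, whose noise varies with the input.

Later work [7] placed additive noise in a broader framework for LIP. For the unbounded Laplacian mechanism, the lower half of the LIP constraint is evaluated in [8], and the upper half is evaluated for binary data in [9]. For finite alphabets, prior-aware randomized response is studied in [5], and mechanisms optimized for a given utility can be found by vertex enumeration [10]. Under the upper half of the constraint alone, closed-form optima are known for binary data, uniform priors and high privacy [11]. In DP, one mechanism is optimal for all monotone losses for counting queries [12], but not for general queries [13]. We are not aware of an earlier exact LIP calibration of the bounded Laplacian mechanism, or of a mechanism with a guarantee for all losses under an arbitrary prior.

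Contributions: 1) For every prior spanning an interval, we show that the bounded Laplacian mechanism satisfies ϵ-LIP exactly when two expectations lie in an explicit range (Theorem 1). This gives the least possible noise and strengthens the main theorem of [1]. It also gives the exact calibration when only the mean is known. 2) We show that instance dependent Laplacian scales cannot improve on the order $1/\epsilon^2$ of the mean squared error as ϵ grows (Proposition 2). 3) For every prior on a compact metric space, we construct an instance dependent mechanism whose whole error distribution is optimal up to absolute constants in distance and in probability (Theorem 2). A loss in distance is unavoidable (Proposition 3).

Our construction uses ideas from clustering. Its centers form a greedy density net, as in [14]. Cells of prescribed minimum size were used for anonymity in [15]. Forming undersized cells and repairing them along nearest neighbor links follows work on lower-bounded facility location [16].

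## II. Privacy Definitions and Properties

The input $X$ takes values in a compact metric space $(\mathcal X,d)$ and has a known prior $P$. A mechanism releases $Y\in\mathcal X$, whose law is denoted by $Q$. We write $B(y,t)$ for the closed ball of radius $t$ around $y$. Throughout,

$$\epsilon>0,\qquad \alpha=\frac1{1+e^\epsilon}.$$

### A. Context-aware privacy notions

*Definition 1:* (ϵ-LIP [5], [8]). A mechanism satisfies ϵ-LIP if, as measures,

$$e^{-\epsilon}\,P\otimes Q\le P_{XY}\le e^{\epsilon}\,P\otimes Q. \tag{1}$$

For a finite input alphabet, this is the definition used in [1].

*Definition 2:* (Capped mechanism). A mechanism with output $Y_0\sim Q$ is *capped* if $P_{XY_0}\le\alpha^{-1}P\otimes Q$. Equivalently, its pointwise maximal leakage [8], [11] is at most $\log(1/\alpha)$.

*Proposition 1:* A mechanism satisfies ϵ-LIP if and only if its joint law can be generated as follows. With probability $1-e^{-\epsilon}$, release the output $Y_0$ of a capped mechanism. Otherwise, release an independent sample from the law of $Y_0$.

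*Proof:* Define $J$ by $P_{XY}=e^{-\epsilon}P\otimes Q+(1-e^{-\epsilon})J$. Its marginals are $P$ and $Q$. Since $e^{-\epsilon}+(1-e^{-\epsilon})/\alpha=e^\epsilon$, condition (1) is equivalent to $0\le J\le\alpha^{-1}P\otimes Q$. ■

### B. Concentration of the prior

*Definition 3:* (Error profile). For $t\ge0$, let

$$\beta_t(x)=\max_{y\in B(x,t)}P(B(y,t)),\qquad \beta_t^*=\max_{y\in\mathcal X}P(B(y,t)),$$

and let $\gamma_t(x)=(1-\beta_t(x)/\alpha)_+$. The error profile of the prior is

$$\Gamma(t)=e^{-\epsilon}(1-\beta_t^*)+(1-e^{-\epsilon})\,\mathbb E[\gamma_t(X)]. \tag{2}$$

*Remark 1:* The map $y\mapsto P(B(y,t))$ is upper semicontinuous. Hence the maxima are attained, and $\beta_t$ is upper semicontinuous and measurable.

## III. Preliminaries on Laplacian Mechanism

Let $\mathcal X=[l,u]$ and $\Delta=u-l>0$. We say that $P$ *spans* $[l,u]$ if its support contains $l$ and $u$. This is the standing assumption of [1].

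*Definition 4:* (Bounded Laplacian mechanism [6]). For $b>0$ and $\lambda=1/b$, the mechanism $\mathcal M_B$ has the conditional density

$$f(y|x)=\frac{\lambda e^{-\lambda|y-x|}}{2C(x)},\quad y\in[l,u],\qquad C(x)=1-\frac{e^{-\lambda(x-l)}+e^{-\lambda(u-x)}}2. \tag{3}$$

The following facts are essentially contained in [6].

*Lemma 1:* The function $C$ is concave, with $C(l)=C(u)=(1-e^{-\lambda\Delta})/2$ and maximum $1-e^{-\lambda\Delta/2}$. On $[l,u]$, $C(x)e^{\lambda x}$ is strictly increasing and $C(x)e^{-\lambda x}$ is strictly decreasing.

*Proof:* The first sentence is immediate from (3). The second follows from $\lambda C+C'=\lambda(1-e^{-\lambda(u-x)})$ and $\lambda C-C'=\lambda(1-e^{-\lambda(x-l)})$. ■

For a finitely supported prior spanning $[l,u]$, Theorem 1 of [1] states that $\mathcal M_B$ satisfies ϵ-LIP at the scale

$$b_{\rm LIP}=\begin{cases}b_0,&\epsilon<\log(1/P_{\min}),\\ \Delta/\epsilon,&\text{otherwise,}\end{cases}\qquad b_0=\frac{\Delta}{\log\frac{e^\epsilon-P_{\min}}{1-P_{\min}}}. \tag{4}$$

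Utility is measured there by $\mathrm{MSE}=\mathbb E[(Y-X)^2]$.

## IV. Main Results and Discussions

In this Section, we treat in turn the two design methodologies distinguished in [1]. The proofs are given in the Appendix.

### A. Instance independent noise

Define

$$g(x)=e^{-(x-l)/b}\frac{C(l)}{C(x)},\qquad A_l=\mathbb E[g(X)],\qquad A_u=\mathbb E[g(l+u-X)].$$

**Theorem 1:** *Let $P$ be any prior spanning $[l,u]$. Then $\mathcal M_B$ satisfies ϵ-LIP if and only if*

$$e^{-\epsilon}\le A_l\le e^{\epsilon-\Delta/b}\quad\text{and}\quad e^{-\epsilon}\le A_u\le e^{\epsilon-\Delta/b}. \tag{5}$$

*The scales satisfying (5) form a half-line $[b^*,\infty)$, with $b^*\ge\Delta/(2\epsilon)$. Condition (5) remains sufficient for priors on $[l,u]$ which do not span it.*

Thus only the four pairs $(x,y)\in\{l,u\}^2$ need to be checked, and $b^*$ can be found by bisection. The proof uses both halves of (1) at the endpoints to rule out a violation in the interior.

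*Corollary 1:* For every finitely supported prior spanning $[l,u]$, we have $b^*\le b_0\le b_{\rm LIP}$. The first inequality is strict if the support has at least three points. The second is strict if $\epsilon\ge\log(1/P_{\min})$. In either case, the MSE at $b^*$ is strictly smaller than at $b_{\rm LIP}$.

*Remark 2:* (Numerical Comparison). Take the uniform prior on $\{0,1.5,3\}$ from [1], with $\epsilon=1$. With $z=e^{-1.5/b}$, we have $A_l=A_u=(2+z+3z^2)/6$. The binding constraint is $A_l\le ez^2$. It gives $b^*\approx1.76$, whereas $b_{\rm LIP}\approx2.35$.

Since (5) is linear in the prior, it also applies under limited prior knowledge.

*Corollary 2:* Let $l<\mu<u$ and $q=\max\{\mu-l,u-\mu\}/\Delta$. Then $\mathcal M_B$ satisfies ϵ-LIP for every prior on $[l,u]$ with mean $\mu$ if and only if

$$1+q(e^{\Delta/b}-1)\le e^\epsilon\quad\text{and}\quad g(l+q\Delta)\ge e^{-\epsilon}.$$

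### B. Instance dependent noise

We first show that there is a limit to what varying the Laplacian scale can achieve.

*Proposition 2:* Let $P$ span $[l,u]$, and replace $b$ in (3) by any measurable function $b(x)>0$. If the resulting mechanism satisfies ϵ-LIP, then

$$\mathrm{MSE}\ge\frac{\Delta^2}{12(1+8\epsilon)^2}.$$

We therefore leave the Laplacian family and return to a general compact metric space. The mechanism $\mathcal M^*$ is built from $P$ and ϵ in four steps.

1) *Centers.* Let $r(y)=\min\{r\ge0:P(B(y,r))\ge2\alpha/3\}$. Call $y$ eligible if it is not yet a center and $d(y,c)\ge\frac{11}5r(y)$ for every center $c$ chosen so far. While eligible points remain, add one with the smallest $r(y)$. Denote the centers by $c_1,\dots,c_n$.

2) *Cells.* Assign each point to a nearest center, breaking ties by index. Let $V_i$ be the cell of $c_i$. Its mass is $m_i=P(V_i)$ and its deficit is $\eta_i=(\alpha-m_i)_+$.

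3) *Donors.* Each center $c_i$ selects a nearest other center, at distance $R_i$. On an interval, the donor $p(i)$ is the index of the selected center. In a general space, for each $j$, list the indices $i_1,i_2,\dots$ that selected $c_j$ in nondecreasing order of $R_i$. Set $p(i_1)=j$, and $p(i_k)=i_{k-1}$ for $k\ge2$. If $n=1$, there are no donors and $R_1=\infty$.

4) *Release.* Let $w\in[0,1]^n$ solve

$$w_j+\sum_{i:\,p(i)=j}\frac{w_i\eta_i}{m_j}=1,\qquad j=1,\dots,n. \tag{6}$$

Given $X\in V_j$, set $Y_0=c_j$ with probability $w_j$. For each $i$ with $p(i)=j$, set $Y_0=c_i$ with probability $w_i\eta_i/m_j$. The output $Y^*$ equals $Y_0$ with probability $1-e^{-\epsilon}$, and is otherwise an independent sample from the law of $Y_0$.

**Theorem 2:** *Let $P$ be any prior on a compact metric space $\mathcal X$, and let $\epsilon>0$. Put $\kappa=10$ if $\mathcal X$ is an interval, and $\kappa=16$ otherwise. The mechanism $\mathcal M^*$ is well defined, has at most $\frac32(1+e^\epsilon)$ outputs, and satisfies ϵ-LIP. For every ϵ-LIP mechanism with output $Y$ and every $t\ge0$,*

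$$\Pr\big(d(X,Y^*)>\kappa t\big)\le\tfrac92\Pr\big(d(X,Y)>t\big). \tag{7}$$

*Moreover,*

$$\Pr\big(d(X,Y^*)>\kappa t\big)\le\tfrac92\Gamma(t),\qquad \Pr\big(d(X,Y)>t\big)\ge\tfrac12\Gamma(t). \tag{8}$$

*Consequently, for every nondecreasing loss $L:[0,\infty)\to[0,\infty)$,*

$$\mathbb E\big[L(d(X,Y^*)/\kappa)\big]\le\tfrac92\,\mathbb E\big[L(d(X,Y))\big]. \tag{9}$$

The competitor in (7) and (9) may be tuned to $t$ or to $L$, while $\mathcal M^*$ depends on neither. The constants do not depend on the prior, the privacy level or the dimension. By (8), the attainable error is governed by the profile Γ rather than by $P_{\min}$.

*Remark 3:* If $P$ has finite support and $P_{\min}\ge\alpha$, then $Y_0=X$, and $\mathcal M^*$ is the prior-aware randomized response of [5].

*Remark 4:* The proof uses only Proposition 1 and $0<\alpha<1$. It therefore also covers asymmetric bounds $e^{-\epsilon_1}$ and $e^{\epsilon_2}$ in (1), where $0<\epsilon_1\le\infty$ and $0<\epsilon_2<\infty$. One uses the mixing probability $e^{-\epsilon_1}$ and $\alpha=(1-e^{-\epsilon_1})/(e^{\epsilon_2}-e^{-\epsilon_1})$, and there are at most $3/(2\alpha)$ outputs. The case $\epsilon_1=\infty$ is pointwise maximal leakage.

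The factor κ cannot be removed, even at the price of a larger factor in probability.

*Proposition 3:* For every $0<\kappa<2$ and $K<\infty$, there are a finitely supported prior on an interval and an $\epsilon>0$ for which no ϵ-LIP mechanism satisfies (7), with $K$ in place of $9/2$, for all $t$ and all competitors.

*Corollary 3:* (Comparison of Utility). For every prior on $[l,u]$, the MSE of $\mathcal M^*$ is at most $450\Delta^2e^{-\epsilon}$. For a fixed such prior with variance $\sigma^2>0$, it equals $(2+o(1))\sigma^2e^{-\epsilon}$ as $\epsilon\to\infty$. Every ϵ-LIP mechanism has MSE at least $\sigma^2(2e^{-\epsilon}-e^{-2\epsilon})$.

For priors spanning $[l,u]$, the gain over every bounded Laplacian mechanism is thus at least of order $e^\epsilon/\epsilon^2$ for large ϵ. We do not claim that $\mathcal M^*$ outperforms the mechanism of Theorem 1 at every ϵ.

## V. Conclusion

In this paper, we determined the exact noise level of the bounded Laplacian mechanism under LIP for every prior spanning its range. We also constructed, for every known prior on a compact metric space, one mechanism which is optimal for all nondecreasing losses up to constant factors in distance and in expected loss. Two questions remain open. The first is the best distance factor, which lies between 2 and 10 on intervals. The second is whether Theorem 2 has an analogue when the prior is only partly known.

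## References

[1] M. Seif, R. Tandon, and M. Li, "Context aware Laplacian mechanism for local information privacy," in *IEEE Information Theory Workshop*, 2019.

[2] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[3] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," in *NeurIPS*, 2014.

[4] F. du Pin Calmon and N. Fawaz, "Privacy against statistical inference," in *Allerton Conference*, 2012.

[5] B. Jiang, M. Li, and R. Tandon, "Local information privacy and its application to privacy-preserving data aggregation," arXiv:2001.02385.

[6] N. Holohan, S. Antonatos, S. Braghin, and P. Mac Aonghusa, "The bounded Laplace mechanism in differential privacy," arXiv:1808.10410.

[7] B. Jiang, M. Seif, R. Tandon, and M. Li, "Context-aware local information privacy," *IEEE Trans. Inf. Forensics Security*, vol. 16, 2021.

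[8] S. Saeidian, L. Grosse, P. Sadeghi, M. Skoglund, and T. J. Oechtering, "Information density bounds for privacy," arXiv:2407.01167.

[9] L. Grosse, S. Saeidian, M. Skoglund, and T. J. Oechtering, "Privacy mechanism design based on empirical distributions," arXiv:2509.22428.

[10] M. Lopuhaä-Zwakenberg, "The privacy funnel from the viewpoint of local differential privacy," in *Int. Conf. on Digital Society*, 2020.

[11] L. Grosse, S. Saeidian, and T. J. Oechtering, "Extremal mechanisms for pointwise maximal leakage," arXiv:2310.07381.

[12] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *SIAM J. Comput.*, vol. 41, 2012.

[13] H. Brenner and K. Nissim, "Impossibility of differentially private universally optimal mechanisms," *SIAM J. Comput.*, vol. 43, 2014.

[14] T.-H. H. Chan, M. Dinitz, and A. Gupta, "Spanners with slack," in *ESA*, 2006.

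[15] G. Aggarwal *et al.*, "Achieving anonymity via clustering," in *PODS*, 2006.

[16] Z. Svitkina, "Lower-bounded facility location," *ACM Trans. Algorithms*, vol. 6, 2010.

## APPENDIX

### A. Proof of Theorem 1

Let $h(y)=\mathbb E[e^{-\lambda|X-y|}/C(X)]$. The output density is $f_Y=\lambda h/2$, so

$$W(x,y):=\frac{f_Y(y)}{f(y|x)}=C(x)e^{\lambda|x-y|}h(y).$$

The function $W$ is continuous. Hence ϵ-LIP holds if and only if $e^{-\epsilon}\le W\le e^\epsilon$ on $\operatorname{supp}(P)\times[l,u]$. We have

$$W(l,l)=A_l,\quad W(u,l)=e^{\lambda\Delta}A_l,\quad W(u,u)=A_u,\quad W(l,u)=e^{\lambda\Delta}A_u.$$

This proves necessity. We now assume (5), for an arbitrary prior on $[l,u]$.

*Upper bound on $W$.* The triangle inequality gives $h(y)\le e^{\lambda|y-y'|}h(y')$. For $y\ge x$, this and Lemma 1 yield

$$W(x,y)\le C(x)e^{\lambda(u-x)}h(u)\le C(l)e^{\lambda\Delta}h(u)=e^{\lambda\Delta}A_u\le e^\epsilon.$$

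The case $y\le x$ is symmetric.

*Lower bound on $W$.* The same inequality for $h$ gives $W(x,y)\ge C(x)h(x)$. Let θ be the minimum of $Ch$, attained at $y$, and suppose that $\theta<e^{-\epsilon}$. By (5), $l<y<u$. Put

$$s=e^{-\lambda(y-l)},\quad v=e^{-\lambda(u-y)},\quad \bar s=1-s,\quad \bar v=1-v.$$

By reflection, we may assume $s\ge v$. Let $H_-$ and $H_+$ be the contributions of $\{X<y\}$ and $\{X>y\}$ to $h(y)$.

The left and right derivatives of $h$ at $y$ are $\lambda\big(H_+-H_-\pm P(\{y\})/C(y)\big)$, with the plus sign on the left. Minimality therefore forces $P(\{y\})=0$ and $(Ch)'(y)=0$. Since $C(y)=(\bar s+\bar v)/2$ and $C'(y)=\lambda(\bar v-\bar s)/2$, the latter equation reads $\bar sH_-=\bar vH_+$. Together with $H_-+H_+=\theta/C(y)$, this gives

$$H_-=\frac{2\theta\bar v}{(\bar s+\bar v)^2}\le\frac{\theta}{2\bar s},\qquad H_+=\frac{2\theta\bar s}{(\bar s+\bar v)^2}\le\frac{\theta}{2\bar v}. \tag{10}$$

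*Case 1: $s\ge1/2$.* For $x<y$, we have $e^{-\lambda(x-l)}\le1\le e^{-\lambda(y-x)}/s$. Hence $h(l)\le H_-/s+sH_+$. Using $C(l)=(\bar s+s\bar v)/2$ and (10),

$$A_l\le\theta\,\frac{(\bar s+s\bar v)(\bar v+s^2\bar s)}{s(\bar s+\bar v)^2}.$$

The denominator minus the numerator equals

$$\bar s^2\big[s\bar s+\bar v(s^2+s-1)\big]\ge\bar s^2\bar v\,(2s-1)\ge0.$$

Thus $A_l\le\theta<e^{-\epsilon}$, contradicting (5).

*Case 2: $s<1/2$.* Let $\rho=\sqrt{v/s}\in(0,1]$. Condition (5) implies $\lambda\Delta\le2\epsilon$, so $\theta<e^{-\lambda\Delta/2}=s\rho$. By Lemma 1, $C(x)e^{\lambda(y-x)}\le C(l)/s$. Therefore

$$\Pr(X<y)\le\frac{C(l)H_-}{s}\le\frac{\rho(1-s^2\rho^2)}{4(1-s)}\overset{(a)}{\le}\frac\rho2-\frac{\rho^3}8\overset{(b)}{\le}\frac{2+\rho}8.$$

Here (a) holds because $(1-s^2\rho^2)/(1-s)$ increases with $s$, and (b) is equivalent to $(1-\rho)^2(2+\rho)\ge0$.

Next, $\max C=1-s\rho$, and (5) gives $h(u)=A_u/C(u)\le2e^\epsilon sv/(1-s^2\rho^2)$. Hence

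$$\begin{aligned}
\Pr(X>y)^2&\overset{(c)}{\le}H_+\,\mathbb E\big[C(X)e^{\lambda(X-y)}\big]\le H_+(1-s\rho)^2\,\frac{h(u)}v\\
&\le\theta e^\epsilon\,\frac{s(1-s\rho)}{\bar v(1+s\rho)}\overset{(d)}{\le}\frac{s}{1+s\rho}\le\frac1{2+\rho}.
\end{aligned}$$

Step (c) is the Cauchy–Schwarz inequality. Step (d) uses $\theta e^\epsilon<1$ and $\bar v=1-s\rho^2\ge1-s\rho$.

With $z=2+\rho$, the two estimates give $1\le z/8+z^{-1/2}$. The right side is convex in $z$ and is below $0.96$ at both $z=2$ and $z=3$. This contradiction proves sufficiency.

*Monotonicity in $b$.* Let $M_x=\mathbb E[\,|Y-x|\mid X=x]$. Since $2C(x)/\lambda=\int_l^ue^{-\lambda|y-x|}dy$,

$$\frac{\partial}{\partial\lambda}\log g(x)=-(x-l)+M_x-M_l. \tag{11}$$

Given $Y<x$, the error is at most $x-l$. Given $Y>x$, it is an exponential variable conditioned to lie in $[0,u-x]$, whose mean is at most $M_l$. Thus $M_x\le x-l+M_l$.

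Also, $f(y|u)/f(y|x)$ is nondecreasing in $y$, so

$$M_l=M_u\le\mathbb E[u-Y\mid X=x]\le u-x+M_x.$$

Therefore (11) lies in $[-\Delta,0]$. It follows that $A_l$ and $A_u$ are nonincreasing in λ, while $e^{\lambda\Delta}A_l$ and $e^{\lambda\Delta}A_u$ are nondecreasing. All four are continuous and tend to 1 as $\lambda\to0$. So (5) holds exactly on an interval $(0,\lambda^*]$, and $\lambda^*\le2\epsilon/\Delta$. ■

### B. Proofs of Corollaries 1 and 2 and Proposition 2

*Corollary 1.* By Lemma 1, $g$ decreases strictly from 1 to $e^{-\lambda\Delta}$. Each endpoint has mass at least $P_{\min}$. Hence, for $A\in\{A_l,A_u\}$,

$$P_{\min}+(1-P_{\min})e^{-\lambda\Delta}\le A\le1-P_{\min}+P_{\min}e^{-\lambda\Delta}. \tag{12}$$

At $b=b_0$, we have $P_{\min}+(1-P_{\min})e^{\lambda\Delta}=e^\epsilon$. The right side of (12) then equals $e^{\epsilon-\lambda\Delta}$. The left side is at least $e^{-\epsilon}$, by convexity of $z\mapsto1/z$. Thus $b^*\le b_0$.

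An interior atom makes both inequalities in (12) strict, and then $b^*<b_0$ by continuity. Also, $b_0<\Delta/\epsilon$ because $(e^\epsilon-P_{\min})/(1-P_{\min})>e^\epsilon$. Finally, given $X=x$, the derivative of the MSE in λ is $-\operatorname{Cov}\big((Y-x)^2,|Y-x|\big)<0$. ■

*Corollary 2.* Since $C$ is positive and concave, $g$ is log-convex and hence convex. For priors with mean μ,

$$g(\mu)\le A_l\le\frac{(u-\mu)+(\mu-l)e^{-\lambda\Delta}}{\Delta}.$$

The prior on $\{l,u\}$ with mean μ attains the upper bound. Mixtures of this prior with a point mass at μ span $[l,u]$ and approach the lower bound. The same holds for $A_u$, with $l+u-\mu$ in place of μ. Substituting these extremes in (5) gives the claim. ■

*Proposition 2.* By (1) and continuity in $y$, there is a set $G$ with $P(G)=1$ such that $f(y|x)\le e^{2\epsilon}f(y|x')$ for all $x,x'\in G$ and all $y$. Hence

$$\exp\left(\frac{|x-x'|}{b(x)}+\frac{|x-x'|}{b(x')}\right)=\frac{f(x|x)\,f(x'|x')}{f(x|x')\,f(x'|x)}\le e^{4\epsilon}.$$

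Since $P$ spans $[l,u]$, we have $\sup_{x'\in G}|x-x'|\ge\Delta/2$. Thus $b(x)\ge\Delta/(8\epsilon)$ on $G$. Using $1-e^{-z}\ge z/(1+z)$,

$$\int_l^ue^{-|y-x|/b(x)}dy\ge b(x)\big(1-e^{-\Delta/b(x)}\big)\ge\frac{\Delta}{1+8\epsilon}=:D.$$

So $f(\cdot|x)\le1/D$, and $\Pr(|Y-X|>t)\ge1-2t/D$. Integrating against $2t\,dt$ over $[0,D/2]$ gives $\mathrm{MSE}\ge D^2/12$. ■

### C. Proof of Theorem 2

*Step 1: The centers and cells.* The function $r$ is 1-Lipschitz, so the only possible ineligible limit points of the eligible set are centers. If $y$ is eligible and $c$ is a center, then

$$B(y,r(y))\subseteq B(c,2d(y,c))\setminus\{c\}.$$

The left side has mass at least $2\alpha/3$, while the mass of the right side vanishes as $y\to c$. Hence the eligible set is closed, and the minimum of $r$ on it is attained.

The eligible sets shrink, so $r(c_1)\le r(c_2)\le\cdots$. For $i\ne j$, the distance $d(c_i,c_j)$ is therefore positive and at least $\frac{11}5\max\{r(c_i),r(c_j)\}$. In particular, it exceeds $2\max\{r(c_i),r(c_j)\}$.

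It follows that the balls $B(c_i,r(c_i))$ are disjoint, so the procedure stops with $n\le3/(2\alpha)$. Moreover, $B(c_i,r(c_i))\subseteq V_i$, which gives

$$m_i\ge2\alpha/3,\qquad\eta_i\le\alpha/3. \tag{13}$$

At termination, every $y$ is within $\frac{11}5r(y)$ of a center. Put $a=16/5$. We obtain

$$P(B(y,t))\ge2\alpha/3\ \Longrightarrow\ B(y,t)\subseteq B(c_j,at)\ \text{ for some }j. \tag{14}$$

*Step 2: The donors and weights.* We always have $p(i)\ne i$, and each index is the donor of at most two others. On an interval, these are among its two neighbors. In a general space, they are the first entry of its own list and its successor in the list containing it.

On an interval, $d(c_i,c_{p(i)})=R_i$. In general, the triangle inequality and the ordering of the lists give $d(c_i,c_{p(i)})\le2R_i$.

By (13), $\eta_i/m_j\le1/2$. Consider the map

$$w\mapsto\Big(1-\sum_{i:\,p(i)=j}w_i\eta_i/m_j\Big)_{j=1}^n.$$

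It sends $[0,1]^n$ into itself, since each sum has at most two terms. It contracts the $\ell_1$ distance by a factor $1/2$, since each $w_i$ occurs in at most one sum. Its unique fixed point solves (6).

*Step 3: Privacy.* We have

$$\Pr(Y_0=c_i)=w_i(m_i+\eta_i)=w_i\max\{m_i,\alpha\}. \tag{15}$$

For every $x$, $\Pr(Y_0=c_i\mid X=x)\le w_i\le\Pr(Y_0=c_i)/\alpha$. Thus $Y_0$ is capped, and $\mathcal M^*$ satisfies ϵ-LIP by Proposition 1.

*Step 4: The error of $Y_0$.* Fix $t\ge0$. Define the nondecreasing function

$$\phi(z)=\begin{cases}z/(1-z),&0\le z\le1/3,\\ 3/2,&1/3<z\le1.\end{cases}$$

It satisfies $\phi(z)\le\frac92z$. We claim that

$$\Pr\big(d(X,Y_0)>\kappa t\big)\le\mathbb E[\phi(\gamma_t(X))]. \tag{16}$$

Call $i$ *isolated* if $R_i>2at$. If $\gamma_t(X)\le1/3$, then (14) shows that $X$ is within $at$ of its own center. Suppose that such an $X$ is sent to another center $c_i$, with $i$ not isolated. By Step 2, its error is at most $5at=16t$, and at most $3at\le10t$ on an interval.

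The probability that $X$ is sent to $c_i$ from outside $V_i$ is $w_i\eta_i\le\eta_i$. Therefore

$$\Pr\big(d(X,Y_0)>\kappa t\big)\le\Pr\big(\gamma_t(X)>\tfrac13\big)+\sum_{i\text{ isolated}}\int_{V_i}\frac{\eta_i}{m_i}\,dP. \tag{17}$$

A point with $\gamma_t(x)>1/3$ has weight at most $1+1/2$ on the right side, as (16) requires.

Now let $i$ be isolated, and let $x\in V_i$ satisfy $\gamma_t(x)\le1/3$. Choose a ball $B(y,t)\ni x$ of mass $\beta_t(x)$. By (14), it lies in some $B(c_j,at)$. Then $d(x,c_i)\le d(x,c_j)\le at$, so $d(c_i,c_j)\le2at$, and isolation forces $j=i$.

Isolation also gives $B(c_i,at)\subseteq V_i$. Hence $\beta_t(x)\le m_i$, which implies $\eta_i/\alpha\le\gamma_t(x)$. Either $\eta_i=0$ or $m_i=\alpha-\eta_i$, and in both cases $\eta_i/m_i\le\phi(\gamma_t(x))$. This proves (16).

*Step 5: The error of the independent sample.* Let $\widetilde Y$ have the law of $Y_0$ and be independent of $X$. We claim that

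$$\Pr\big(d(X,\widetilde Y)>\kappa t\big)\le3(1-\beta_t^*). \tag{18}$$

If $\beta_t^*<2\alpha/3$, the right side exceeds 1. Otherwise, let $B^*=B(y^*,t)$ have mass $\beta_t^*$. By (14), each point of $B^*$ is within $at$ of its own center. So centers farther than $(a+1)t$ from $y^*$ have cells disjoint from $B^*$.

By (13) and (15), $\Pr(\widetilde Y=c_i)\le\frac32m_i$. These distant centers therefore have total probability at most $\frac32(1-\beta_t^*)$. If $\widetilde Y$ is not among them and $X\in B^*$, then $d(X,\widetilde Y)\le(a+2)t\le\kappa t$. A union bound proves (18).

Combining (16) and (18),

$$\Pr\big(d(X,Y^*)>\kappa t\big)\le3e^{-\epsilon}(1-\beta_t^*)+(1-e^{-\epsilon})\,\mathbb E[\phi(\gamma_t(X))]. \tag{19}$$

This gives the first inequality in (8).

*Step 6: Comparison with an arbitrary mechanism.* Let $Y$ satisfy ϵ-LIP, and let $Z$ be its capped component from Proposition 1. Put $\delta(y)=\Pr(d(X,y)>t\mid Z=y)$. An output independent of $X$ has error above $t$ with probability at least $1-\beta_t^*$. Hence

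$$\Pr\big(d(X,Y)>t\big)\ge e^{-\epsilon}(1-\beta_t^*)+(1-e^{-\epsilon})\,\mathbb E[\delta(Z)]. \tag{20}$$

Since $Z$ is capped, for almost every $y$ and every $x\in B(y,t)$,

$$\delta(y)\ge\big(1-P(B(y,t))/\alpha\big)_+\ge\gamma_t(x).$$

Write $\delta=\delta(y)$, and split according to whether $X\in B(y,t)$. This yields

$$\mathbb E[\gamma_t(X)\mid Z=y]\le(1-\delta)\delta+\delta\le2\delta, \tag{21}$$

$$\mathbb E[\phi(\gamma_t(X))\mid Z=y]\le(1-\delta)\phi(\delta)+\tfrac32\delta\le\tfrac92\delta. \tag{22}$$

For the last inequality, the middle expression equals $\frac52\delta$ if $\delta\le1/3$, and equals $\frac32$ otherwise.

Averaging (21) and using (20) gives the second inequality in (8). Averaging (22) and comparing (19) with (20) gives (7).

By taking limits in $t$, (7) also holds with both strict inequalities replaced by weak ones, the case $t=0$ being trivial. The nonempty superlevel sets of $L$ are half-lines, so integrating over the levels gives (9). ■

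### D. Proofs of Proposition 3 and Corollary 3

*Proposition 3.* Let $X$ be uniform on $\{2,4,\dots,4N\}$, with $N$ large. Put $\xi=N^{-1/2}$ and $e^\epsilon=2N(1-\xi)$. We use two competitors.

The first reports $X$ with probability $1-\xi$, and otherwise reports a uniformly chosen different symbol. Its posterior-to-prior ratios are $e^\epsilon$ and $2N\xi/(2N-1)$. So it satisfies ϵ-LIP for large $N$, and $\Pr(|X-Y|>0)=\xi$.

For the second, group the symbols into $N$ consecutive pairs and report the midpoint of the pair containing $X$. This mechanism is capped, since $N\le1+e^\epsilon$. Proposition 1 turns it into an ϵ-LIP mechanism with $\Pr(|X-Y|>1)\le e^{-\epsilon}\le1/N$.

Suppose that an ϵ-LIP output $Y'$ satisfies the asserted bound against both competitors. At $t=0$, the bound gives $\Pr(Y'=X)\ge1-K\xi$. By (1), every symbol has posterior probability at most $1-\xi$. So whenever $Y'$ is a symbol, the error is at least 2 with conditional probability at least ξ. The bound at $t=1$ then yields

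$$\xi(1-K\xi)\le\Pr(|X-Y'|>\kappa)\le K/N.$$

This is false for large $N$. ■

*Corollary 3.* For $t\ge\Delta/2$, we have $\Gamma(t)=0$. For $0<t<\Delta/2$, cover $[l,u]$ by at most $1+\Delta/(2t)$ balls of radius $t$. The function $\gamma_t$ vanishes on each of these balls that has mass at least α. Hence

$$\mathbb E[\gamma_t(X)]\le\alpha\Big(1+\frac{\Delta}{2t}\Big). \tag{23}$$

By (8), the MSE of $\mathcal M^*$ is at most

$$450\int_0^{\Delta/2}2t\,\Gamma(t)\,dt\le450\Big(\tfrac14e^{-\epsilon}+\tfrac34\alpha\Big)\Delta^2\le450\Delta^2e^{-\epsilon}.$$

For fixed $P$ and $t$, we have $\mathbb E[\gamma_t(X)]=0$ once α is below the smallest positive mass of a covering ball. By (16), (23) and dominated convergence,

$$D_0:=\mathbb E[(X-Y_0)^2]=o(\alpha).$$

Comparing $Y_0$ with an independent copy of $X$, Minkowski's inequality gives $\mathbb E[(X-\widetilde Y)^2]\le(\sqrt2\,\sigma+\sqrt{D_0})^2$. Thus the MSE of $\mathcal M^*$ is at most $(2+o(1))\sigma^2e^{-\epsilon}$.

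Conversely, let $Y$ satisfy ϵ-LIP and have standard deviation $\sigma_Y$. Proposition 1 gives $\operatorname{Cov}(X,Y)\le(1-e^{-\epsilon})\sigma\sigma_Y$. Therefore

$$\mathbb E[(X-Y)^2]\ge\sigma^2-2(1-e^{-\epsilon})\sigma\sigma_Y+\sigma_Y^2\ge\sigma^2\big(2e^{-\epsilon}-e^{-2\epsilon}\big).$$

This lower bound applies in particular to $\mathcal M^*$, which establishes the asymptotic equality. ■
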